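# Sharp Tails and Exact Risk of Maximum Likelihood in Over-specified Gaussian Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Yang and Jordan proved that the maximum likelihood estimator (MLE) of an over-specified Gaussian mixture of algebraically independent experts, with covariate-free gates, converges at rate $(\log n/n)^{1/4}$. We determine the tail of its error up to constants. For any fixed number of surplus experts, the first-order Wasserstein error exceeds $t/\sqrt n$ with probability of order $1/t$, throughout the range $1\le t\le n^{1/4}/10$. Hence the mean error has exact order $\log n/\sqrt n$, and the root mean squared error has exact order $n^{-3/8}$. For one surplus expert we use the original independence condition. For more, we use a higher-order version, which linear and single-index experts without an intercept satisfy. The two-sided results restrict the range of the variances. For analytic experts, the upper bounds hold up to logarithmic factors without that restriction.

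**Keywords:** mixture of experts, maximum likelihood, over-specification, Wasserstein risk, algebraic independence, Kergin interpolation.

## 1 Introduction

A Gaussian mixture of experts (Jacobs et al., 1991) explains a response by several regression models, each with its own mean and variance functions. When too many experts are fitted, one true expert can be imitated by two nearby ones whose first-order errors cancel. A pair at distance $n^{-1/4}$ changes the density by only $n^{-1/2}$. Such pairs are the source of the slow rates in the theory of over-specified models.

For finite mixtures, the exponent $1/4$ goes back to Chen (1995), and Nguyen (2013) developed its Wasserstein formulation. Heinrich and Kahn (2018) separated pointwise from uniform rates and constructed estimators that are pointwise root-$n$ consistent. Nearly parametric rates can also be restored by merging fitted atoms (Guha et al., 2021; Do et al., 2024). For the unmodified MLE, Manole and Ho (2022) obtained the rate $(\log n/n)^{1/2}$ for true components fitted by one atom, and $(\log n/n)^{1/4}$ for the others. Recently, Le et al. (2026) found the weak limit of $n^{1/4}$ times the second-order Wasserstein error, and Zhang and Volgushev (2026) proved the rate $n^{-1/4}$ for the nonparametric MLE.

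For Gaussian mixtures of experts with covariate-free gating functions (GMCF), Ho, Yang and Jordan (2022), henceforth HYJ, introduced *algebraic independence* of the mean and variance functions. Their Theorem 1 states that, under this condition, the second-order Wasserstein error of the MLE is at most $C(\log n/n)^{1/4}$ outside an event of polynomially small probability. For dependent experts their exponents involve a polynomial system, whose order was determined by Zhang and Zhang (2026).

The bound of HYJ allows for a close pair of fitted experts in every sample. In this paper we compute how often the MLE actually produces one, and from this we obtain its risk.

### 1.1 Setting

Let $\Omega\subset\mathbb R^q$, where $q=q_1+q_2$. The mean function $h_1(x,\theta)$ depends on the first $q_1$ coordinates of $\theta$, and the standard deviation $h_2(x,\theta)$ on the last $q_2$. For $z=(x,y)$, let $f_\theta(z)$ be the $\mathcal N(h_1(x,\theta),h_2^2(x,\theta))$ density at $y$, and put $g_G=\int f_\theta\,dG(\theta)$.

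We observe i.i.d. pairs $Z_i=(X_i,Y_i)$ with conditional density $g_0=g_{G_0}$. The measure $G_0=\sum_{i=1}^{k_0}\pi_i^0\delta_{\theta_i^0}$ has exactly $k_0$ atoms. Let $\mathcal O_k$ be the set of probability measures on $\Omega$ with at most $k$ atoms, and suppose that $s:=k-k_0\ge1$. As in Theorem 1 of HYJ, the estimator is a measurable choice of
$$\widehat G_n\in\operatorname*{arg\,max}_{G\in\mathcal O_k}\sum_{i=1}^n\log g_G(Z_i).$$

### 1.2 Loss functions

We use the first-order Wasserstein distance $W_1$ and the error of the worst-estimated expert,
$$\Delta(G,G_0)=\max_{i\le k_0}\operatorname{dist}(\theta_i^0,\operatorname{supp}G).$$
They satisfy $\Delta\le W_1/\min_i\pi_i^0$ and $W_2^2\le\operatorname{diam}(\Omega)\,W_1$. The distance $W_2$ is too coarse for our question, because an error of $n^{-1/2}$ in the weights alone makes it of order $n^{-1/4}$.

### 1.3 Main contribution

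- **Sharp tails and exact risk.** For both losses we prove matching bounds of order $1/t$ on the probability of an error above $t/\sqrt n$. The mean error improves from the known bound $(\log n/n)^{1/4}$ to the exact order $\log n/\sqrt n$. We also find the order of every other moment.
- **Arbitrary variance ranges.** For analytic experts, the upper bounds persist up to logarithmic factors even when the likelihood ratios are not square integrable.

The risk depends on events whose probability is as small as $n^{-1/4}$, so it cannot be read from a weak limit. On these events, several fitted atoms may collide at different scales and make the Fisher information arbitrarily ill-conditioned. Our main tool, Lemma 5, shows that this ill-conditioning cancels in the *joint* sensitivity of the weight and the position of an atom.

**Organization.** Section 2 collects the assumptions and two known results. Sections 3 and 4 state the theorems. Section 5 proves Theorem 1, and Section 6 discusses what is left open. The Appendix contains the other proofs.

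**Notation.** The constants $c,C>0$ depend only on the model, $G_0$ and $k$, and may change between lines. We write $P$ for the law of $Z_1$, $P_n$ for the empirical measure, and $\|\cdot\|_r$ for the norm of $C^r(\Omega)$. We fix $N=2k+8$. If $\nu$ is a linear functional on functions of $\theta$, then $\nu(f)$ is the function $z\mapsto\nu(f_\cdot(z))$, and $\chi\nu$ is the functional $\varphi\mapsto\nu(\chi\varphi)$.

## 2 Background

### 2.1 Problem setup

The following assumptions are in force throughout.

- **(A.1)** The covariate has a bounded density on a compact subset of $\mathbb R^d$. The set $\Omega$ is a compact box, and the true atoms lie in its interior. The case $q_2=0$ of a known variance function is allowed.
- **(A.2)** The functions $h_1,h_2$ are smooth in $\theta$ near $\Omega$. They and each of their $\theta$-derivatives are bounded uniformly in $(x,\theta)$, and $h_2$ is bounded away from zero.
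- **(A.3)** If $\theta\ne\theta'$, then $(h_1,h_2)(X,\theta)\ne(h_1,h_2)(X,\theta')$ almost surely.

The last assumption is also implicit in the linear independence step of HYJ.

### 2.2 Density estimation and interpolation

Let $V(G)=P|g_G/g_0-1|$ be the $L^1$ distance between the joint densities. The entropy bound in Appendix C of HYJ and Theorem 7.4 of van de Geer (2000) give the following.

**Proposition 1.** $\mathbb P\big(V(\widehat G_n)>n^{-1/2}\log n\big)\le C\exp(-c\log^2n)$.

Let $\mathcal P$ be the space of polynomials in $\theta$ of degree at most $2k-1$. We give it a fixed Euclidean norm $\|\cdot\|$ and identify it with its dual.

**Proposition 2** (Kergin, 1980; Micchelli and Milman, 1980). *For nodes $\eta_0,\dots,\eta_r\in\Omega$, define*
$$K\varphi(\theta)=\sum_{l=0}^r\int_{\mathbb S_l}\nabla^l\varphi\Big(\sum_{i=0}^lt_i\eta_i\Big)[\theta-\eta_0,\dots,\theta-\eta_{l-1}]\,dt,$$
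*where $\mathbb S_l$ is the standard simplex, of volume $1/l!$. The polynomial $K\varphi$ agrees with $\varphi$ at every node, and its gradient agrees with $\nabla\varphi$ at every repeated node.*

We apply this to at most $k$ distinct points $\theta_j$, each listed twice. By the formula, $K\varphi$ and its first derivatives in the nodes have norm at most $C\|\varphi\|_N$, however close the nodes are. A *first-order functional* on these points is one of the form
$$\nu(\varphi)=\sum_j\big\{a_j\varphi(\theta_j)+b_j^\top\nabla\varphi(\theta_j)\big\}.\tag{1}$$
Let $\|\nu\|$ be the norm of its restriction to $\mathcal P$. Since $\nu(\varphi)=\nu(K\varphi)$,
$$|\nu(\varphi)|\le C\|\nu\|\,\|\varphi\|_N,\qquad \|\chi\nu\|\le C\|\chi\|_N\|\nu\|.\tag{2}$$

## 3 Algebraically independent expert functions

Let $\nabla h_1\in\mathbb R^{q_1}$ and $\nabla h_2^2\in\mathbb R^{q_2}$ be the gradients of the two functions in their own parameters.

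**Definition 1.** The experts are *algebraically independent of order $r$* if, for every $\theta\in\Omega$ and every integer $l\geq 0$, the monomials
$$(\nabla h_1(X,\theta))^\alpha\,(\nabla h_2^2(X,\theta))^\beta,\qquad|\alpha|+2|\beta|=l,\quad|\alpha|+|\beta|\le r,$$
are linearly independent random variables.

For $r=2$, the cases $l=2,4,3$ are Conditions (O.1), (O.2), (O.3) of HYJ, without their convention for vanishing derivatives. The case $l=1$ follows from $l=2$ by squaring.

**Example 1.** Let $\theta=(\beta,v)$, $h_1=\sigma(\beta^\top x)$ and $h_2^2=v$, where $\sigma$ is real analytic and $\sigma'>0$. The Jacobian determinant of $x\mapsto\sigma'(\beta^\top x)x$ is analytic and nonzero at the origin. Hence $\nabla h_1(X,\theta)$ has a density, and the experts are algebraically independent of every order. This covers the linear experts of Example 3.1(a) in HYJ, as well as exponential, logistic and softplus experts. Linear experts with an intercept and known variance are also independent of every order.

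We use the following two conditions.

- **(I)** Either (I.1) the experts are algebraically independent of order $2s+1$; or (I.2) $s=1$, they are algebraically independent of order $2$, and $u^\top\nabla h_1(X,\theta_i^0)\ne0$ almost surely for every $i$ and every $u\ne0$.
- **(V)** There is $R_0<5/3$ such that $h_2^2(x,\theta)\le R_0\max_ih_2^2(x,\theta_i^0)$ for all $x$ and $\theta$.

Condition (V) is automatic when the variance function is known.

**Theorem 1.** *Assume (I) and (V). Let $\mathcal L_n$ denote either $W_1(\widehat G_n,G_0)$ or $\Delta(\widehat G_n,G_0)$. The following hold for all sufficiently large $n$.*

*(a) (Upper bound) For all $t\ge1$,*
$$\mathbb P(\mathcal L_n>t/\sqrt n)\le C/t.$$

*(b) (Lower bound) For all $1\le t\le n^{1/4}/10$,*
$$\mathbb P(\mathcal L_n>t/\sqrt n)\ge c/t.$$

*(c) (Exact risk) For each fixed $p>0$,*
$$(\mathbb E\mathcal L_n^p)^{1/p}\asymp\begin{cases}n^{-1/2},&p<1,\\ n^{-1/2}\log n,&p=1,\\ n^{-1/4-1/(4p)},&p>1.\end{cases}$$

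The proof occupies Section 5.

First, the theorem locates the rate of HYJ within the distribution of the error. An expert error of order $n^{-1/4}$ does occur, but with probability of order $n^{-1/4}$. The exponent $1/4$ is recovered from (c) only as $p\to\infty$. Part (a) also implies $W_2(\widehat G_n,G_0)=O_P(n^{-1/4})$.

Second, none of the exponents depends on the number of surplus experts or on the dimension. The constants depend on $G_0$, as they do in Theorem 1(a) of HYJ. There is therefore no conflict with minimax lower bounds, in which the true measure varies with $n$.

## 4 Arbitrary ranges for the variances

Without (V), the ratio $f_\theta/g_0$ may have infinite variance, and a surplus expert may be determined by a few extreme observations. For analytic experts this costs at most a power of $\log n$.

**Theorem 2.** *Assume (I). Suppose that $h_1(x,\cdot)$ and $h_2^2(x,\cdot)$ extend holomorphically to a fixed complex neighborhood of $\Omega$, with a bound uniform in $x$. Then, for $n\ge2$ and $t\ge1$,*
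$$\mathbb P\big(W_1(\widehat G_n,G_0)>t/\sqrt n\big)\le C(\log n)^C/t.$$
*Moreover, the upper bounds in Theorem 1(c) hold up to a power of $\log n$.*

The proof is in Appendix A.4. In particular, all the experts of Example 1 satisfy $\mathbb EW_1(\widehat G_n,G_0)\le C(\log n)^C/\sqrt n$, for every $k>k_0$ and every box allowed by (A.1) and (A.2).

## 5 Proofs of key results

We perturb the sample along finitely many directions, which changes its law by a controlled factor. We then bound the volume of the perturbations for which the MLE has a close pair of atoms. The use of Kergin interpolation and Bézout's theorem to handle colliding points is borrowed from work on critical points of Gaussian fields (Gass and Stecconi, 2024; Ancona and Letendre, 2023). Throughout, $n$ is large.

Let $A_1,\dots,A_{k_0}$ be the Voronoi cells of the true atoms, and set
$$M(G)=\sum_i\Big\{|G(A_i)-\pi_i^0|+\Big|\int_{A_i}(\theta-\theta_i^0)\,dG\Big|+\int_{A_i}|\theta-\theta_i^0|^2\,dG\Big\}.$$
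Taylor's formula, and transport within each cell, give
$$\Big|\int\varphi\,d(G-G_0)\Big|\le CM(G)\|\varphi\|_2,\qquad W_1(G,G_0)\le\sum_i\int_{A_i}|\theta-\theta_i^0|\,dG+CM(G)\le CM(G)^{1/2}.\tag{3}$$

The next three lemmas assume (I) and are proved in the Appendix. Lemma 1 is the usual inverse bound, obtained by the method of HYJ. The limits (4) are the tangent directions described by Le et al. (2026).

**Lemma 1.** *(a) $M(G)\le CV(G)$ for all $G\in\mathcal O_k$.*

*(b) Let $G_j\in\mathcal O_k$ satisfy $M(G_j)=O(\epsilon_j)$. Along a subsequence the atoms converge, and $(G_j-G_0)/\epsilon_j$ converges on smooth functions to*
$$\nu(\varphi)=\sum_i\Big\{\alpha_i\varphi+\beta_i^\top\nabla\varphi+\tfrac12\operatorname{tr}(\Sigma_i\nabla^2\varphi)\Big\}(\theta_i^0)+\sum_lw_l\varphi(\vartheta_l).\tag{4}$$
*Here $\Sigma_i$ is the limiting scaled second moment of the atoms that tend to $\theta_i^0$, and the $\vartheta_l$ are the other limit points. A functional of the form (4) is determined by $\nu(f)$.*

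**Lemma 2.** *There are $r_0>0$, an integer $J$, a vector $\lambda\in\mathbb R^J$ and a smooth map $e:\mathbb R^{d+1}\to\mathbb R^J$ with compact support in $\{|y|<1\}$ that have the following property. Put*
$$\Pi(\theta)=P\big[e\,\partial_y(f_\theta/g_0)\big]+\lambda.$$
*If a set of at most $k$ points of $\Omega$ has a point within $r_0$ of each true atom, then every first-order functional on it satisfies $|\nu(\Pi)|\ge c\|\nu\|$.*

Define
$$F(z)=\frac{\|f_\cdot(z)\|_{N+1}}{g_0(z)},\qquad\xi_n(\theta)=\sqrt n\,\big(P_n[f_\theta/g_0]-1\big),\qquad B=1+\|\xi_n\|_N.$$

**Lemma 3.** *Under (V), there are $\kappa\in(0,1/8)$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Cn^{-1/4-2\kappa}$ on which:*

1. *$\max_iF(Z_i)\le n^{1/2-\kappa}$, $P_nF^2\le C$ and $B\le n^{\kappa/2}$;*
2. *$\|(P_n-P)[e\,\partial_y(f_\cdot/g_0)]\|_N\le n^{-1/4}$;*
3. *$P_n(g_G/g_0-1)_-\ge V(G)/3$ for every $G\in\mathcal O_k$.*

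*Moreover, $\sup_n\mathbb E[B^r1_{\mathcal E}]<\infty$ for every $r$.*

For $\tau\in(-1,1)^J$, define the perturbed sample $Z^\tau$ by
$$Z_i^\tau=\big(X_i,\;Y_i+n^{-1/2}\tau^\top e(Z_i)\big).$$
A superscript $\tau$ marks quantities computed from this sample.

**Lemma 4.** *There is a function $\Xi\ge1$ of the sample, with every moment bounded uniformly in $n$, such that for each measurable set $A$ of samples*
$$\mathbb E\big[\Xi^{-1}\operatorname{Leb}\{\tau:Z^\tau\in A\}\big]\le\mathbb P(Z\in A)\le\mathbb E\big[\Xi\operatorname{Leb}\{\tau:Z^\tau\in A\}\big].$$

*Proof.* For each $x$, the perturbation is a diffeomorphism in $y$ that is the identity outside $(-1,1)$. A change of variables gives
$$\mathbb P(Z\in A)=\mathbb E\Big[1\{Z^\tau\in A\}\prod_i\frac{g_0(Z_i^\tau)}{g_0(Z_i)}\big(1+n^{-1/2}\tau^\top\partial_ye(Z_i)\big)\Big].$$
The logarithm of the product is $\tau^\top U_n+O(1)$, uniformly in $\tau$ and in the sample, where $U_n=\sqrt nP_n[\partial_y(eg_0)/g_0]$. The summands of $U_n$ are bounded and centered. Average over $\tau$, take $\Xi=Ce^{C|U_n|}$, and apply Hoeffding's inequality. ∎

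We come to the key lemma. Given distinct points $\theta_j$ and subspaces $T_j\subset\mathbb R^q$, let $E$ be the space of functionals (1) with $b_j\in T_j$. We write $\|\cdot\|_*$ for the dual norm on $E^*$, and we regard bilinear forms as maps $E\to E^*$.

**Lemma 5.** *Let $H=I+Q$ be positive definite on $E$, where $I$ is a symmetric form and $Q(\nu,\nu')=\sum_jb_j^\top Q_jb_j'$ with symmetric matrices $Q_j$. Suppose that $T_2=\mathbb R^q$. Suppose also that a smooth function $\chi$ and a number $\Lambda\geq1$ satisfy*
$$\chi(\theta_2)=1,\qquad\|\chi\|_N\le\Lambda,\qquad\|I(\chi\nu)\|_*\le\Lambda\|\nu\|\quad(\nu\in E).$$
*Let $u$ be a unit vector, and let $\nu_*\in E$ have $u^\top b_2(\nu_*)=1$. Then there are $\nu_1,\nu_2\in E$ with*
$$a_2(\nu_1)=1,\quad b_2(\nu_1)=0,\quad u^\top b_2(\nu_2)\ge\frac1{H(\nu_*,\nu_*)},\quad\|H\nu_1\|_*\|H\nu_2\|_*\le C\Lambda^2.$$
*The constant does not depend on the points or on the $Q_j$.*

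*Proof.* Multiplication by a smooth function $\psi$ replaces $(a_j,b_j)$ by
$$\big(\psi(\theta_j)a_j+b_j^\top\nabla\psi(\theta_j),\ \psi(\theta_j)b_j\big).$$
It therefore preserves $E$, and $Q(\psi\nu,\nu')=Q(\nu,\psi\nu')$.

Let $E_0=\{\nu\in E:b_2(\nu)=0\}$, and let $\nu_0$ attain
$$\eta=\min\{\|\nu\|+\|Q\nu\|_*:\ \nu\in E_0,\ a_2(\nu)=1\}>0.$$
Take $\nu_1=\chi\nu_0$. It has the required coefficients, and (2) gives $\|H\nu_1\|_*\le C\Lambda\eta$.

On $E_0$ we have $|a_2(\nu)|\le(\|\nu\|+\|Q\nu\|_*)/\eta$. Apply the Hahn–Banach theorem to the subspace $\{(\nu,Q\nu):\nu\in E_0\}$ of $E\times E^*$. It yields $\phi\in E^*$ and $\mu\in E$, both of norm at most $1/\eta$, with
$$a_2(\nu)=\phi(\nu)+Q(\nu,\mu)\qquad(\nu\in E_0).$$
Put $\psi(\theta)=\chi(\theta)\,u^\top(\theta-\theta_2)$ and $\omega(\nu)=u^\top b_2(\nu)$. For every $\nu\in E$ we have $\psi\nu\in E_0$ and $a_2(\psi\nu)=\omega(\nu)$. Hence $\omega(\nu)=\phi(\psi\nu)+Q(\nu,\psi\mu)$ on all of $E$.

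Take $\nu_2=H^{-1}\omega-\psi\mu$. Then $H\nu_2=\phi(\psi\,\cdot)-I(\psi\mu)$, which has norm at most $C\Lambda/\eta$. Since $\omega(\psi\mu)=0$, the Cauchy–Schwarz inequality for $H$ gives
$$\omega(\nu_2)=\omega(H^{-1}\omega)\ge1/H(\nu_*,\nu_*).\qquad∎$$

For a smooth map $R$, write $\operatorname{Jac}R=\det(dR^\top dR)^{1/2}$.

**Lemma 6.** *Let $R$ be a rational map from an open subset of $\mathbb R^a$ to $\mathbb R^b$, with numerators and denominators of degree at most $l$. Then $\int_{\{|R|\le r\}}\operatorname{Jac}R\le C_{a,b}(lr)^a$.*

*Proof.* The Jacobian is at most the sum of the absolute values of the $a\times a$ minors of $dR$. By Bézout's theorem, any $a$ components of $R$ take a given value at no more than $l^a$ points where their minor is nonzero. Apply the area formula to each minor. ∎

### 5.1 Proof of Theorem 1(a)

In each Voronoi cell, call one heaviest fitted atom *leading*. We prove that, for every sample in $\mathcal E$ and every $\delta_0\ge n^{-1/4}$,
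$$\operatorname{Leb}\big\{\tau:\widehat G_n^\tau\text{ has a non-leading atom within }\delta_0\text{ of }\operatorname{supp}G_0\big\}\le CB^C\delta_0.\tag{5}$$
We may assume that $\delta_0$ is below a small constant.

**Step 1 - Localization.** The perturbation moves only points with $|y|<1$, and moves them by $O(n^{-1/2})$. Thus $F(Z_i^\tau)\le CF(Z_i)$ and $\|\xi_n^\tau\|_N\le CB$. By (3) and Lemma 1, the function $(g_G/g_0-1)/V(G)$ has a uniformly bounded $y$-derivative on $\{|y|\le1\}$. Item 3 of Lemma 3 therefore holds for $P_n^\tau$, with $1/4$ in place of $1/3$.

Following Gassiat (2002), we use the inequality $\log(1+x)\le x-x_-^2/2$. For $G=\widehat G_n^\tau$ it gives
$$0\le\sqrt n\int\xi_n^\tau\,d(G-G_0)-\frac n2\Big(\frac{V(G)}4\Big)^2\le C\sqrt n\,BV(G)-\frac n{32}V(G)^2.$$
Consequently,
$$M(\widehat G_n^\tau)\le CB/\sqrt n.\tag{6}$$

To remove the constraint on total mass, consider the following function of positive measures with at most $k$ atoms:
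$$L_\tau(G)=\sum_i\log g_G(Z_i^\tau)-(n-\sqrt n\,\lambda^\top\tau)\,G(\Omega).$$
It is maximized by $\widehat G_n^\tau/(1-n^{-1/2}\lambda^\top\tau)$. Call $G$ *admissible* if $\sqrt n(G-G_0)$ has norm less than $C_1B$ in the dual of $C^2(\Omega)$. By (3) and (6), this maximizer is admissible for a suitable constant $C_1$.

The gradient function of $L_\tau$, in the sense of Lindsay (1995), is
$$\begin{aligned}D_{G,\tau}(\theta)&=\sqrt n\,\big(P_n^\tau[f_\theta/g_G]-1\big)+\lambda^\top\tau\\&=\xi_n^\tau(\theta)+\lambda^\top\tau-\sqrt n\,P_n^\tau\big[(f_\theta/g_0)(1-g_0/g_G)\big].\end{aligned}\tag{7}$$
For admissible $G$, we have $|g_G/g_0-1|\le CBF/\sqrt n=o(1)$ at all perturbed observations. Hence
$$\|D_{G,\tau}\|_N\le CB.\tag{8}$$
Next, $\partial_\tau D_{G,\tau}(\theta)=n^{-1}\sum_ie(Z_i)\,\partial_y(f_\theta/g_G)(Z_i^\tau)+\lambda$. On $\{|y|\le1\}$, both $g_G-g_0$ and its $y$-derivative are $O(B/\sqrt n)$. Item 2 of Lemma 3 then gives, uniformly,
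$$\|\partial_\tau D_{G,\tau}-\Pi\|_N=o(1).\tag{9}$$

**Step 2 - The likelihood equations.** Fix the number of atoms and, for each atom, the relatively open face of $\Omega$ that contains it. There are finitely many such choices. Write
$$G_\gamma=n^{-1/2}\sum_jw_j\delta_{\theta_j},\qquad\gamma=(w_j,\theta_j)_j,$$
with positive weights and distinct points. Then $\gamma$ ranges over an open subset of some $\mathbb R^m$.

Let $T_j$ be the direction space of the $j$th face. We identify a tangent vector $(\dot w_j,\dot\theta_j)_j$ with the functional (1) that has $a_j=\dot w_j$ and $b_j=w_j\dot\theta_j$. These functionals form a space $E_\gamma$ as in Lemma 5.

With $D=D_{G_\gamma,\tau}$, the differential of $L_\tau$ is $\nu\mapsto\nu(D)$. The likelihood equations are therefore
$$\nu(D)=0\qquad(\nu\in E_\gamma).\tag{10}$$
At a solution, the negative Hessian is $H=I+Q$, where
$$I(\nu,\nu')=P_n^\tau\Big[\frac{\nu(f)\nu'(f)}{g_{G_\gamma}^2}\Big],\qquad Q(\nu,\nu')=-\sum_j\frac{b_j^\top\nabla^2D(\theta_j)b_j'}{w_j}.$$
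At a maximizer, $H\succeq0$. For admissible $G_\gamma$, (2) and the bound on $P_nF^2$ give
$$|I(\nu,\nu')|\le C\|\nu\|\,\|\nu'\|.\tag{11}$$

Lemma 2 applies at the maximizer, by (6). The Cauchy–Binet formula then provides a set $\mathcal J$ of $m$ coordinates such that
$$|\nu(\Pi_{\mathcal J})|>c_1\|\nu\|\qquad(0\ne\nu\in E_\gamma),\tag{12}$$
where $c_1>0$ is a constant. Fix $\mathcal J$. By Fubini's theorem, we may also fix the coordinates of $\tau$ outside $\mathcal J$.

Let $U$ be the set of $\gamma$ for which $G_\gamma$ is admissible, (12) holds, and (10) has a solution $\tau_{\mathcal J}\in(-1,1)^m$. By (9) and (12), the derivative of $\tau_{\mathcal J}\mapsto D|_{E_\gamma}$ stays within $o(1)$ of a fixed isomorphism with bounded inverse. The solution is thus unique; call it $T(\gamma)$. By the implicit function theorem, $U$ is open and $T$ is smooth.

Differentiating (10) gives $\nu'(\partial_{\tau_{\mathcal J}}D)^\top dT(\nu)=H(\nu,\nu')$. Therefore
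$$|dT(\nu)|\le C\|H\nu\|_*.\tag{13}$$
In particular, $\det dT=0$ wherever $H$ is singular.

**Step 3 - A close pair.** Suppose that the event in (5) occurs. Label the non-leading atom $\theta_2$ and the leading atom of its cell $\theta_1$. Let $\theta_i^0$ be the center of the cell. Let $\delta$ be the smallest number $2^ln^{-1/4}$, with $l\ge0$ an integer, that is at least $|\theta_2-\theta_i^0|$. Then $\delta\le2\delta_0$, both atoms are interior, and (6) gives
$$|\theta_2-\theta_i^0|\le\delta,\qquad|\theta_1-\theta_i^0|\le CB^{1/2}n^{-1/4},\qquad w_2\le\min(w_1,\,CB\delta^{-2}).\tag{14}$$
For $l=0$, the last bound uses $w_2\le2\sqrt n$.

Let $U_\delta$ be the subset of $U$ on which (14) holds and $H\succ0$. By the area formula and summation over $\delta$, claim (5) follows once we show that
$$\int_{U_\delta}|\det dT|\,d\gamma\le CB^C\delta.\tag{15}$$

Fix $\gamma\in U_\delta$, and write $\theta_2-\theta_1=ru$ with $|u|=1$. Then $r\le CB^{1/2}\delta$. Define
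$$\nu_*(\varphi)=\partial_u\varphi(\theta_1)+\partial_u\varphi(\theta_2)-\frac2r\{\varphi(\theta_2)-\varphi(\theta_1)\}.$$
The error bound for the trapezoidal rule gives $\|\nu_*\|\le Cr^2$.

By (10), $D$ has a double zero at each end of the segment $[\theta_1,\theta_2]$. By Rolle's theorem, each of $\partial_u^2D$ and $\partial_u^3D$ vanishes somewhere on the segment. So (8) gives $|\partial_u^2D|\le CBr^2$ there. Together with (11) and (14), this yields
$$w_2H(\nu_*,\nu_*)\le C(w_2r^4+Br^2)\le CB^3\delta^2.\tag{16}$$

Apply Lemma 5 with $\chi=1$. The vector $\nu_1$ has $\dot w_2=1$ and $\dot\theta_2=0$. For some coordinate $l$, the vector $\nu_2$ has
$$|\dot\theta_2^{(l)}|\ge\frac{1}{\sqrt q\,w_2H(\nu_*,\nu_*)}.$$
By (13), we also have $|dT(\nu_1)|\,|dT(\nu_2)|\le C$.

Let $\operatorname{Jac}_lT$ be the Jacobian of $T$ restricted to a slice on which $(w_2,\theta_2^{(l)})$ is fixed. Complete $\nu_1,\nu_2$ to a basis with the $m-2$ coordinate vectors of that slice. This basis has determinant $\pm\dot\theta_2^{(l)}$ in the coordinates $\gamma$. Hadamard's inequality and (16) now give
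$$|\det dT|\le CB^3\delta^2\sum_{l=1}^q\operatorname{Jac}_lT\qquad\text{on }U_\delta.\tag{17}$$

**Step 4 - The volume of a slice.** Let $\mathrm{pr}_\gamma$ be the orthogonal projection of $\mathcal P^*$ onto $E_\gamma$. Let $K_\gamma$ be the Kergin operator at the doubled atoms. Define
$$\iota(\gamma)=\Big(\sqrt n(G_\gamma-G_0)|_{\mathcal P},\ \mathrm{pr}_\gamma,\ (\theta_j)_j,\ (w_j/\sqrt n)_j\Big).$$
This is a rational map of bounded degree, and $|\iota|\le CB$ on $U$. The differential of its first component sends $\nu$ to $\nu|_{\mathcal P}$.

Equation (10) reads $\mathrm{pr}_\gamma K_\gamma D=0$. The derivative of $D(\theta)$ in $\gamma$ along $\nu$ is $-P_n^\tau[\nu(f)f_\theta/g_{G_\gamma}^2]$, whose $C^N$ norm is at most $C\|\nu\|$. Differentiate the equation, and use (8), (9), (12) and the bounds on $K_\gamma$. We obtain
$$|dT(\nu)|\le C\Big(B\|d\,\mathrm{pr}(\nu)\|+B\sum_j|\dot\theta_j|+\|\nu\|\Big)\le CB\,|d\iota(\nu)|.$$
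Hence $\operatorname{Jac}_lT\le(CB)^{m-2}\operatorname{Jac}_l\iota$. By Lemma 6, the integral of $\operatorname{Jac}_lT$ over any slice of $U$ is at most $CB^{2(m-2)}$.

By (14), the pair $(w_2,\theta_2^{(l)})$ ranges over a rectangle of area at most $CB/\delta$. Integrating (17) proves (15), and hence (5).

**Step 5 - From close pairs to the loss.** Suppose that every non-leading atom is farther than $\delta_0\le1$ from the true atoms. By the second-moment part of (6), these atoms contribute at most $CB/(\delta_0\sqrt n)$ to the sum in (3). The first-moment part of (6) then gives the same bound for the leading atoms. Thus $\sqrt nW_1\le CB/\delta_0$.

In every case, (3) and (6) give $\sqrt nW_1\le CB^{1/2}n^{1/4}$. So an error above $t/\sqrt n$ requires $B\ge ct^2/\sqrt n$. When this holds, we may apply (5) with $\delta_0=CB/t\ge n^{-1/4}$. On $\mathcal E$, we conclude that
$$\operatorname{Leb}\{\tau:\sqrt nW_1(\widehat G_n^\tau,G_0)>t\}\le\frac{CB^C}t\,1\{B\ge ct^2/\sqrt n\}.$$
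Lemmas 3 and 4 and Hölder's inequality yield, for every $r>0$,
$$\mathbb P\big(\sqrt nW_1(\widehat G_n,G_0)>t\big)\le\frac{C_r}{t\,(1+tn^{-1/4})^r}+Cn^{-1/4-\kappa}.\tag{18}$$
This is at most $C/t$ for $t\le n^{1/4}\log n$. For larger $t$, Proposition 1, Lemma 1 and (3) bound the probability by $C\exp(-c\log^2n)$. The probability is zero once $t>\sqrt n\operatorname{diam}\Omega$. Since $\Delta\le CW_1$, part (a) follows. ∎

### 5.2 Proof of Theorem 1(b)

It suffices to treat $\Delta$. We construct coordinates in which a close pair is a regular point of the model, and then show that the MLE falls near that point with positive probability.

**Step 1 - Regular coordinates.** Put $\epsilon=n^{-1/2}$. Let $U_\rho$ be the centered random variable supported on the roots $z_\pm$ of $z^2-\rho z-\epsilon$. Its variance is $\epsilon$. In this proof, $\gamma=(\alpha,\beta,v,\rho,w,\vartheta)$, subject to $\sum_i\alpha_i+\sum_lw_l=0$, parametrizes
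$$G_{n,\gamma}=(\pi_1^0+\epsilon\alpha_1)\operatorname{Law}(\theta_1^0+\epsilon\beta_1+U_\rho v)+\sum_{i=2}^{k_0}(\pi_i^0+\epsilon\alpha_i)\delta_{\theta_i^0+\epsilon\beta_i}+\epsilon\sum_{l=1}^{s-1}w_l\delta_{\vartheta_l}.$$
Fix a point $\gamma_*$ with $\beta=0$, $\rho=0$, $w_l=1$ and $v=u_*$, a unit vector. Choose its points $\vartheta_l$ interior, distinct, and different from the true atoms.

In divided-difference notation, $\mathbb E\varphi(U_\rho)=\varphi(0)+\epsilon\varphi[0,z_-,z_+]$. Here $z_\pm=\rho/2\pm\zeta$ with $\zeta^2=\rho^2/4+\epsilon$, and the divided difference is even in $\zeta$. For an even function $\Phi$,
$$\frac{d\Phi}{d(\zeta^2)}=\frac12\int_0^1\Phi''(t\zeta)\,dt.$$
It follows that $\nu_{n,\gamma}(\varphi):=\sqrt n\int\varphi\,d(G_{n,\gamma}-G_0)$ has three bounded derivatives in $(\gamma,\epsilon)$ near $(\gamma_*,0)$, uniformly over $\|\varphi\|_N\le1$.

Let $\nu_\gamma$ be the value at $\epsilon=0$. Then $\nu_{\gamma_*}$ has the form (4), with $\Sigma_1=\pi_1^0u_*u_*^\top$. The derivative of $\nu_\gamma$ at $\gamma_*$ is
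$$\dot\nu(\varphi)=\sum_i(\dot\alpha_i+\pi_i^0\partial_{\dot\beta_i})\varphi(\theta_i^0)+\pi_1^0\Big(\partial_{u_*}\partial_{\dot v}+\frac{\dot\rho}6\partial_{u_*}^3\Big)\varphi(\theta_1^0)+\sum_l(\dot w_l+\partial_{\dot\vartheta_l})\varphi(\vartheta_l).$$
It is nonzero whenever $\dot\gamma\ne0$. It is also a limit of first-order functionals on the atoms of $G_{n,\gamma_*}$. By (2) and Lemma 2, $|\dot\nu(\varphi)|\le C|\dot\nu(\Pi)|\,\|\varphi\|_N$. Thus $\dot\nu(\Pi)\ne0$, and since $\dot\nu(1)=0$, also $\dot\nu(f)\ne0$.

Consequently, the matrix $R$ with rows $\partial_{\gamma_a}\nu_{\gamma_*}(\Pi)^\top$ has full row rank. Moreover, the Gram matrix $\mathcal I$ of the functions $\partial_{\gamma_a}\nu_{\gamma_*}(f)/g_0$ in $L^2(P)$ is positive definite.

**Step 2 - An event that locates the global maximum.** Put $S_*=\nu_{\gamma_*}(f)/g_0$ and $\xi_*(\theta)=P[S_*f_\theta/g_0]$. The derivatives of $f_\theta/g_0$ up to order $N$ are Lipschitz in $\theta$, with a square-integrable constant. Hence $\xi_n$ converges weakly in $C^N(\Omega)$ to a centered Gaussian process (van der Vaart, 1998, Example 19.7). Since $PS_*=0$, the function $\xi_*$ belongs to the Cameron–Martin space of the limit, and therefore to its support.

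Let $\mathcal E_\eta$ be the part of $\mathcal E$ on which the following two bounds hold:

- $\|\xi_n-\xi_*\|_N<\eta$;
- all derivatives of $(P_n-P)[f_\theta f_{\theta'}/g_0^2]$, up to order $N$ in each argument, are bounded by $\eta$.

The portmanteau theorem and the uniform law of large numbers give $\liminf_n\mathbb P(\mathcal E_\eta)>0$ for each $\eta>0$.

We claim that, as $n\to\infty$ and $(\eta,\tau)\to0$, every MLE of $Z^\tau$ equals $G_{n,\gamma}$ with $\gamma\to\gamma_*$, uniformly over samples in $\mathcal E_\eta$. Consider any such sequence. By (6) and Lemma 1(b), a subsequence of $\sqrt n(\widehat G_n^\tau-G_0)$ has a limit $\nu$ of the form (4). Put $S=\nu(f)/g_0$.

Expand the logarithm to second order. The remainder is at most $Cn^{-1/2}P_nF^3=O(n^{-\kappa})$. So the log-likelihood ratio of the MLE against $G_0$ tends to $P[SS_*]-\frac12PS^2$. That of $G_{n,\gamma_*}$ tends to $\frac12PS_*^2$. Maximality forces $S=S_*$, and thus $\nu=\nu_{\gamma_*}$.

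Each true atom and each $\vartheta_l$ therefore attracts a fitted atom. The atom $\theta_1^0$ attracts at least two: a single one would be within $O(\epsilon)$ of it by (6), and would give $\Sigma_1=0$. This accounts for all $k$ atoms, so the MLE has the form $G_{n,\gamma}$. Convergence of the scaled masses, means and covariances gives convergence of $\alpha,\beta,w$, and of $v$ after a choice of sign. Finally, $\rho=z_++z_-\to0$, because both atoms of the pair tend to $\theta_1^0$. The claim follows.

**Step 3 - A slab of perturbations.** Let $\ell(\gamma,\tau)$ be the log-likelihood of $G_{n,\gamma}$ on $Z^\tau$. As $n\to\infty$ and $(\eta,\tau,\gamma)\to(0,0,\gamma_*)$, formula (7) shows that $\|D\|_N\to0$ on $\mathcal E_\eta$. Since $\partial_\gamma\ell=(\partial_\gamma\nu_{n,\gamma})(D)$, Step 1 and (9) give
$$\partial_\gamma^2\ell\to-\mathcal I,\qquad\partial_\tau\partial_\gamma\ell\to R.$$
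Let $\tau_*\ne0$ be the row of $\mathcal I^{-1}R$ that corresponds to $\rho$. Step 2, strict concavity and the implicit function theorem provide $r_1\in(0,1)$ with the following property, for small $\eta$ and large $n$. On $\mathcal E_\eta$ and for $|\tau|\le r_1$, the MLE is $G_{n,\widehat\gamma(\tau)}$, the map $\widehat\gamma$ is $C^1$, and
$$|\nabla\widehat\rho-\tau_*|\le|\tau_*|/2,\qquad|\widehat v|\ge1/2,\qquad|\widehat\beta_1|\le1.$$

By Step 2, we can fix $\eta$ so small that $|\widehat\rho(0)|\le|\tau_*|r_1/8$. Then $\widehat\rho$ has a zero in $\{|\tau|\le r_1/4\}$. Integrating along lines parallel to $\tau_*$ near this zero gives
$$\operatorname{Leb}\{\tau:|\tau|\le r_1,\ |\widehat\rho(\tau)|\le\delta\}\ge c\delta\qquad(0<\delta\le1).$$

We have $|z_+z_-|=\epsilon$ and $|z_\pm|\le|\rho|+n^{-1/4}$. All atoms outside the pair stay away from $\theta_1^0$. If $|\widehat\rho|\le1/(10t)$ and $1\le t\le n^{1/4}/10$, it follows that
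$$\sqrt n\operatorname{dist}(\theta_1^0,\operatorname{supp}\widehat G_n^\tau)\ge\frac1{2(|\widehat\rho|+n^{-1/4})}-1>t.$$
Choose a constant $C$ such that $\mathcal E_\eta\cap\{\Xi\le C\}$ has probability bounded away from zero. The lower bound of Lemma 4 proves part (b). ∎

### 5.3 Proof of Theorem 1(c)

We use the identity
$$\mathbb E(\sqrt n\mathcal L_n)^p=\int_0^\infty pt^{p-1}\,\mathbb P(\sqrt n\mathcal L_n>t)\,dt.$$
Part (b) gives lower bounds of order $1$, $\log n$ and $n^{(p-1)/4}$ in the three cases. The first term of (18), with $r>p$, gives the same orders from above. The second term of (18) is needed only for $t\le n^{1/4}\log n$. It contributes $O(n^{(p-1)/4-\kappa}\log^pn)$, which is of smaller order. Larger values of $t$ contribute $o(1)$, by Proposition 1. ∎

## 6 Discussion

We have determined the tail and all the moments of the parameter error of the over-specified MLE, up to constants. The error is typically of order $n^{-1/2}$, but its rescaled version has a tail of order $1/t$ that extends to $t\asymp n^{1/4}$.

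The sharper conclusions need more than Theorem 1 of HYJ assumes. We require a box, interior true atoms and smooth experts. For two or more surplus experts we also require independence of order $2s+1$, and we do not know whether order two is enough for the tail $1/t$. Without (V), we have proved only upper bounds, and we have not identified the correct power of $\log n$. Finally, the argument uses the freedom of the weights and the independence of the experts. It says nothing about estimators with a lower bound on the weights, or about the algebraically dependent models of HYJ.

## Appendix A. Remaining proofs

We first record an independence fact. Let $\nu=\sum_l\nu_l$, where each $\nu_l$ is a linear combination of derivatives at a point $\vartheta_l$, and these points are distinct. Suppose that $\nu(f)=0$ almost everywhere. Taking moment generating functions in $y$ gives
$$\sum_lp_l(x,\zeta)\exp\{\zeta h_1(x,\vartheta_l)+\zeta^2h_2^2(x,\vartheta_l)/2\}=0,$$
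where each $p_l$ is a polynomial in $\zeta$. By (A.3), the exponents are distinct for almost every $x$. Comparing growth as $\zeta\to+\infty$ shows that every $p_l$ vanishes.

The derivative with multi-index $(\alpha,\beta)$ contributes to $p_l$ the term
$$2^{-|\beta|}\zeta^{|\alpha|+2|\beta|}(\nabla h_1)^\alpha(\nabla h_2^2)^\beta,$$
plus terms of lower degree in $\zeta$. Inspecting the highest degree proves the following.

$(*)$ *If $\nu(f)=0$, then each $\nu_l(f)=0$. If, in addition, $\nu_l$ has order at most $r$ and the experts are algebraically independent of order $r$, then $\nu_l=0$.*

### A.1 Proof of Lemma 1

For (b), pass to a subsequence along which the atoms converge and remain in fixed cells. An atom whose limit is not a true atom has weight $O(\epsilon_j)$. For the atoms that tend to $\theta_i^0$, the mass error and the first two moments about $\theta_i^0$ are also $O(\epsilon_j)$. Extract limits of these quantities divided by $\epsilon_j$, and apply Taylor's formula. This gives (4). The last assertion follows from $(*)$ with $r=2$.

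If (a) fails, there is a sequence with $V(G_j)/M(G_j)\to0$. Apply (b) with $\epsilon_j=M(G_j)$. The limit $\nu$ is nonzero, since otherwise every term of $M(G_j)/\epsilon_j=1$ would tend to zero. Fatou's lemma gives $\nu(f)=0$, which contradicts $(*)$. ∎

### A.2 Proof of Lemma 2

Put $(e_1,\lambda_1)=(0,1)$. For $a\ge2$, put $\lambda_a=0$, and let $e_a$ run through a countable subset of $C_c^\infty(\mathbb R^d\times(-1,1))$ that is dense in the uniform norm. Let $\Pi_a$ be the corresponding functions.

Suppose that the lemma fails for the first $J$ pairs, with $r_0=c=1/J$, for every $J$. We obtain first-order functionals $\nu^J$ with $\|\nu^J\|=1$ and $\nu^J(\Pi_a)\to0$ for each $a$. Along a subsequence, their points converge to distinct limits $\vartheta_l$ with multiplicities $m_l$. Every true atom is among these limits, so $m_l\le s+1$.

By (2) with fixed cutoff functions, the part of $\nu^J$ near $\vartheta_l$ has bounded norm. The Kergin interpolant at its $m_l$ doubled points converges to the Taylor polynomial of degree $2m_l-1$ at $\vartheta_l$. Along a further subsequence, $\nu^J$ therefore converges on smooth functions to some $\nu=\sum_l\nu_l\ne0$, where $\nu_l$ has order at most $2m_l-1$.

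Since all $\nu(\Pi_a)$ vanish, we have $\nu(1)=0$,and $\partial_y(\nu(f)/g_0)=0$ for $|y|<1$. By analyticity in $y$, the ratio $\nu(f)/g_0$ depends only on $x$. Integrating $\nu(f)$ in $y$ shows that this ratio equals $\nu(1)=0$. Under (I.1), this contradicts $(*)$.

Under (I.2), only a true atom can have multiplicity two, and $(*)$ disposes of the limits of multiplicity one. Let $u$ be a limiting direction of the colliding pair. Take divided differences along the pair, of orders $0$ to $3$ for $\varphi$, and of orders $0$ and $1$ for its transverse derivatives. They form a basis of the first-order functionals on the pair, and they converge to independent functionals. Hence, at this atom,
$$\nu_l=a\,\partial_u^3+\partial_u\partial_w+\text{terms of order at most one}$$
for some $a\in\mathbb R$ and $w\in\mathbb R^q$. We show that $a=0$.

If the variance block of $u$ is nonzero, the coefficient of $\zeta^6$ in $p_l$ is $a(\partial_uh_2^2)^3/8$, and so $a=0$. Otherwise, the coefficient of $\zeta^3$ is
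$$\partial_uh_1\,\big\{a(\partial_uh_1)^2+\tfrac12\partial_wh_2^2\big\}.$$
The first factor is almost surely nonzero, so independence of order two gives $a=0$. In both cases $(*)$ yields $\nu_l=0$, a contradiction. ∎

### A.3 Proof of Lemma 3

Let $v(x)=\max_ih_2^2(x,\theta_i^0)$. Under (V),
$$g_0\ge c\,e^{-y^2/(2v(x))-C|y|},\qquad\|f_\cdot\|_{N+1}\le C\,e^{-y^2/(2R_0v(x))+C|y|}.$$
Thus $PF^p<\infty$ whenever $R_0<p/(p-1)$. Fix such a $p\in(5/2,3]$. Markov's inequality and the von Bahr–Esseen inequality give, respectively,
$$\mathbb P\big(\max_iF(Z_i)>n^{1/2-\kappa}\big)\le Cn^{1-p/2+p\kappa},\qquad\mathbb P(P_nF^2>PF^2+1)\le Cn^{1-p/2}.$$
Both bounds are $O(n^{-1/4-2\kappa})$ for small $\kappa$.

Truncate the summands of $\xi_n$ to $\{F\le\sqrt n\}$. For each derivative of order at most $N+1$, the resulting bias is at most $PF^2$. By Rosenthal's inequality, its centered $r$th moment is at most
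$$C_r\big\{(PF^2)^{r/2}+n^{1-r/2}P[F^r1\{F\le\sqrt n\}]\big\}\le C_r'\qquad(r\ge2).$$
For $r>q$, the Sobolev embedding $W^{N+1,r}(\Omega)\subset C^N(\Omega)$ then bounds $\mathbb E[B^r1\{\max_iF(Z_i)\le\sqrt n\}]$ uniformly in $n$. This proves the moment assertion and, by Markov's inequality, the rest of item 1.

The summands in item 2 are bounded, together with their $\theta$-derivatives. The same argument shows that item 2 fails with probability $O(1/n)$. This part does not use (V).

For item 3, put $u_G=(g_G/g_0-1)/V(G)$, so that $P(u_G)_-=1/2$. By (3) and Lemma 1, the functionals $(G-G_0)/V(G)$ are bounded in the dual of $C^2(\Omega)$. They are therefore totally bounded in the dual of $C^3(\Omega)$, and so $\{u_G/F\}$ is totally bounded in the uniform norm. Apply Chebyshev's inequality on a fixed, sufficiently fine net. On the event $P_nF^2\le C$, this gives $\inf_GP_n(u_G)_-\ge1/3$, except with probability $O(1/n)$. ∎

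### A.4 Proof of Theorem 2

In this proof $B=\log n$ and $r_n=(\log n)^{-2}$. The symbol $\Lambda$ denotes a quantity of the form $C(\log n)^C$, which may change between lines. Let $\mathcal B_n$ be the $r_n$-neighborhood of the true atoms.

For $|y|\le\log n$, each derivative of $f_\theta$ of order at most $N+1$ is bounded by $\Lambda f_\theta$. In addition, $f_\theta\asymp f_{\theta'}$ when $|\theta-\theta'|\le2r_n$.

**Step 1 - The good event.** Replace $\mathcal E$ by the event $\mathcal E'$ on which item 2 of Lemma 3 holds and
$$\max_i|Y_i|\le\log n,\qquad P_n\min(F,\sqrt n)\le C,\qquad\|\xi_n\|_{C^4(\mathcal B_n)}\le\Lambda.$$
Then $\mathbb P(\mathcal E'^c)\le Cn^{-1/2}$. For the first condition, use the Gaussian tails. For the second, use Chebyshev's inequality and the bound $PF<\infty$, which holds without (V). For the third, the summands truncated to $|y|\le\log n$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz on $\mathcal B_n$, and the truncation bias is $o(1)$. Hoeffding's inequality on a grid of mesh $1/n$ then applies.

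We prove (5) on $\mathcal E'$, with right side $\Lambda\delta_0$, for those $\tau$ that satisfy $V(\widehat G_n^\tau)\le B/\sqrt n$. We may assume $\delta_0\le r_n/8$. The bound (6) now follows from Lemma 1. Formulas (9), (10) and (12)–(14), and the construction of $T$, are unchanged.

**Step 2 - The close pair.** Test an admissible $G$ against cutoff functions, and against a smooth function comparable to $\operatorname{dist}^2(\cdot,\operatorname{supp}G_0)$. This shows that $G$ has an atom of weight at least $c$ within $CB^{1/2}n^{-1/4}$ of each true atom. At the perturbed observations we therefore have $g_G\ge cg_0$ and
$$|1-g_0/g_G|\le CBn^{-1/2}\min(F,\sqrt n).$$
By (7), $\|D\|_{C^4(\mathcal B_n)}\le\Lambda$.

Choose $\chi$ supported in $\mathcal B_n$, equal to one within $r_n/2$ of the true atoms, with $\|\chi\|_N\le\Lambda$. Apply (2) with $\chi$, and again with a cutoff at scale $r_n$ around the fitted atoms. At the observations, this gives
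$$|(\chi\nu)(f)|\le\Lambda\|\nu\|\,g_0,\qquad|\nu'(f)|\le\Lambda\|\nu'\|\sum_jf_{\theta_j}.$$
The likelihood equations give $P_n^\tau[f_{\theta_j}/g_{G_\gamma}]\le2$. Hence $\|I(\chi\nu)\|_*\le\Lambda\|\nu\|$.

Since $\chi\nu_*=\nu_*$, the bound (16) holds with right side $\Lambda\delta^2$. Lemma 5, applied with this $\chi$, gives (17) with $\Lambda$ in place of $CB^3$.

**Step 3 - The volume of a slice.** Write $D_{G_\gamma,\tau}=D_{G_\gamma,0}+R_{\gamma,\tau}$. The remainder is an integral of $\partial_\tau D$, which involves only observations with $|y|<1$. Thus $\|R_{\gamma,\tau}\|_N\le C$, and its derivative in $\gamma$ along $\nu$ has $C^N$ norm at most $C\|\nu\|$.

Put $\Psi(\gamma)=\mathrm{pr}_\gamma K_\gamma D_{G_\gamma,0}$. Equation (10) becomes $\Psi+\mathrm{pr}_\gamma K_\gamma R_{\gamma,\tau}=0$. On $U$, it follows that
$$|\Psi|\le C,\qquad|dT(\nu)|\le C\big(|d\Psi(\nu)|+|d\iota(\nu)|\big).$$

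We next approximate $\Psi$ by rational maps, using the variables $\theta_j$ and $\pi_j=w_j/\sqrt n\in[0,2]$. Around a real point of total mass at least $1/2$, take the complex polydisc with radii $cr_n$ in the positions and $c(\pi_j+e^{-\log^3n})$ in the weights.

At the center, $g_{G_\gamma}(Z_i)\ge e^{-C\log^2n}$. If $c$ is small, each $g_{G_\gamma}(Z_i)$ changes on the polydisc by at most half of its value at the center. By the formula in Proposition 2, $K_\gamma D_{G_\gamma,0}$ is then holomorphic on the polydisc and bounded by $e^{C\log^2n}$.

Let $\widetilde P$ be its Taylor polynomial of degree $\lceil\log^4n\rceil$. By Cauchy's estimates, the approximation error and its first derivatives are at most one on the polydisc of half the radii. At most $\Lambda$ of these smaller polydiscs cover $U$.

On each of them, $\widetilde\iota=(\iota,\mathrm{pr}_\gamma\widetilde P)$ is a rational map of degree at most $\Lambda$. At points of $U$ it satisfies $|\widetilde\iota|\le\Lambda$ and $|dT(\nu)|\le C|d\widetilde\iota(\nu)|$. By Lemma 6, the integral of $\operatorname{Jac}_lT$ over any slice of $U$ is at most $\Lambda$. This proves (15) with right side $\Lambda\delta$, and hence the required version of (5).

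**Step 4 - Conclusion.** Step 5 of Section 5.1, together with Lemma 4 and Proposition 1, gives
$$\mathbb P\big(\sqrt nW_1(\widehat G_n,G_0)>t\big)\le\Lambda/t+Cn^{-1/3}.$$
This is at most $\Lambda/t$ for $t\le n^{1/4}\log n$. Larger values of $t$ are covered by Proposition 1, as before. Integrating as in Section 5.3 gives the moment bounds. ∎
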